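\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Orth}{\operatorname O}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\nuc}[1]{\lVert#1\rVert_{*}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
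\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bD}{\bm D}
\newcommand{\bG}{\bm G}\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}\newcommand{\bM}{\bm M}\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}\newcommand{\bS}{\bm S}\newcommand{\bT}{\bm T}
\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bGamma}{\bm\Gamma}\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bSigma}{\bm\Sigma}\newcommand{\bmu}{\bm\mu}
\newcommand{\bzeta}{\bm\zeta}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\setlist{leftmargin=*}

\begin{document}
\begin{frontmatter}
\title{Sparsest realizations inside convex carriers:\\ Convex order, exact orthogonality and\\ dimension-free dilation for log-concave laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

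\begin{abstract}\small
A mean and a covariance of rank $p$ are reproduced exactly by $p+1$ equally weighted points. These form a regular simplex in Mahalanobis coordinates, and the moments leave its orientation free. We ask whether the orientation can be chosen so that the points respect the shape of the law they replace. For every log-concave law we show that it can, up to a universal constant. For a suitable random orientation, the whole centered configuration is dominated in convex order by a universal multiple of a centered independent sample of size $p+1$. Every closed convex set of probability at least $3/4$ contains such a configuration after a universal dilation about the mean. A fuzzy vector that has a log-concave realizing selection, and gives the mean full membership, contains a normalized simplicial carrier after such a dilation. Uniformly random orientations can require a dilation of order $\sqrt{\log p}$, and some dilation is needed even for uniform laws on convex bodies. The domination extends to all laws with finite variance, with a constant that depends only on their correlation with a Gaussian vector. The proof turns an approximation of a Gaussian matrix in operator norm into an exactly orthogonal matrix at constant cost.
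\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Scenario generation, nonlinear filtering and numerical integration all replace a probability law by a few points with the same mean and covariance. If the covariance has rank $p$, then $p+1$ equally weighted points suffice and fewer do not. Such a \emph{sparsest realization} is exact for quadratic functions, but it ignores everything else about the law. Its points may be negative prices or physically impossible states. An independent sample has the opposite properties. It respects the constraints of the law, but with only $p+1$ points its covariance is badly wrong.

Schneider and Schneider \cite{SS} meet this tension in their theory of fuzzy vectors that \emph{carry} a moment pair. They show that each sparsest realization spans a minimal crisp carrier, and that the moments do not determine its orientation. Taking all orientations together gives a Mahalanobis ellipsoid of radius $\sqrt p$. That ellipsoid can be much too large. For the uniform law on a cube, it fits into the cube only after a dilation by $\sqrt{p/3}$.

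We ask what can be achieved by choosing the orientation. Can a single configuration have the exact moments of a simplex and the convex behavior of a sample? For log-concave laws the answer is yes, at a price that does not depend on the dimension. Let $\bX_1,\dots,\bX_{p+1}$ be independent draws from such a law, with mean $\bmu$ and sample mean $\bar\bX$. Theorem~\ref{thm:logconcave} gives a random sparsest realization $\bzeta_1,\dots,\bzeta_{p+1}$ such that
\begin{equation}\label{eq:intro}
 \E F(\bzeta_1-\bmu,\dots,\bzeta_{p+1}-\bmu)\le
 \E F\bigl(C(\bX_1-\bar\bX),\dots,C(\bX_{p+1}-\bar\bX)\bigr)
\end{equation}
for every convex function $F$ of all the points jointly. The constant $C$ is universal, and the random realization does not depend on $F$. It can be chosen to commute with injective affine maps, so it meets the neutrality requirements of \cite{SS}.

For the Gaussian law, \eqref{eq:intro} follows by orthogonalizing the sample. For other laws orthogonalization mixes the points and need not preserve convex constraints. Gradual constructions also run into difficulty, because the last direction of an orthogonal frame is forced by the others. We therefore correct all the points at once. Theorem~\ref{thm:exact} shows that a random matrix close to a Gaussian matrix in operator norm can be replaced by an orthogonal matrix, at constant cost in any given nonnegative convex function vanishing at zero.

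Theorem~\ref{thm:inside} turns the comparison into a statement about sets. In particular, the uniform law on any convex body has an equally weighted cubature formula of degree two, with the minimal number of nodes, inside a universal dilate of the body. Corollary~\ref{cor:fuzzy} is the counterpart for fuzzy vectors. Example~\ref{ex:dilation} shows that the dilation cannot be omitted.

\paragraph{Our contributions} We prove the comparison \eqref{eq:intro} for log-concave laws and, with a constant governed by one correlation parameter, for all laws with finite variance. We prove the correction theorem on which it rests. For log-concave laws we derive dimension-free containment in convex sets and fuzzy vectors, with the sharp threshold $1-1/e$ for the probability of the set.

\paragraph{Related work} Equally weighted formulas of degree two with $p+1$ nodes are due to Stroud \cite{Stroud57,Stroud60}, see also \cite{Xiu}. Multerer, Schneider and Sen \cite{MSS} compute them by a Householder reflection, and Contreras \cite{Contreras} uses rotations of a covariance factor to make marginal higher moments feasible. Tchakaloff's theorem \cite{Tchakaloff} keeps the nodes inside a compact domain, but it allows of order $p^2$ nodes and unequal weights.

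The closest quantitative result is the comparison of Bizeul and Klartag \cite{BK}, in the sharp form given in \cite[Theorem~1.2]{Bizeul}. It bounds the mean gauge of a Gaussian vector by $C\sqrt{\log p}$ times that of an isotropic log-concave vector. Together with concentration on the sphere, it places a uniformly rotated simplex in a $C\sqrt{\log p}$ dilate of a convex body. We know of no better earlier bound for general bodies, and the cube shows that uniform rotations cannot improve it. The same logarithm appears in the subgaussian bases of \cite{GPT}. Complete bounded orthonormal bases have recently been constructed in particular spaces of holomorphic functions \cite{GFR,Sun}.

Several of our tools are borrowed. Lemma~\ref{lem:width} is a form of the majorizing measure lower bound, and its proof follows the estimation approach of Zadik \cite{Zadik} and of Pathak and Zhivotovskiy \cite{PZ}, which builds on Liu \cite{Liu}. Closely related comparisons for a fixed law appear in \cite{IES}. Isolating the linear part of a function by the Ornstein--Uhlenbeck semigroup is an idea from Pisier's theory of $K$-convexity. Proposition~\ref{prop:escape} is modeled on the low $M^*$ estimate for random sections. See \cite{Pisier} for both. The last step of the correction is a variant of Graves' open mapping argument \cite{Graves}.

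\paragraph{Paper organization} Section~\ref{sec:prelim} fixes notation and lists the results we quote. Section~\ref{sec:gauss} approximates a Gaussian matrix by a matrix dominated by a sample, and Section~\ref{sec:exact} passes to exact orthogonality. Section~\ref{sec:domination} proves the comparison theorems. Section~\ref{sec:carriers} treats convex sets and fuzzy vectors, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and basic concepts}\label{sec:prelim}

The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean structure on vectors and the Frobenius structure on matrices. The operator norm is $\op{\cdot}$. Its dual $\nuc{\cdot}$ is the sum of the singular values. The support function of a convex set $K$ is $h_K$, and $\gamma$ is the standard Gaussian measure.

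\subsection{Sparsest realizations}

Let $\bX$ have mean $\bmu$ and covariance $\bSigma$ of rank $p\ge1$. It lies in the state space $\bmu+\Img\bSigma$. Its Mahalanobis coordinates are $\bSigma^{+/2}(\bX-\bmu)$, where $\bSigma^{+/2}$ is the square root of the pseudoinverse. After identifying $\Img\bSigma$ with $\R^p$, they are \emph{isotropic}, that is, centered with covariance $\bI_p$. We call $\bX$ \emph{log-concave} if it has a log-concave density on its state space.

Throughout, $N=p+1$, and a \emph{sparsest realization} consists of $N$ equally weighted points with the given moments. In Mahalanobis coordinates these points are the columns of a matrix in the compact set
\[
 \mathcal Z:=\{\bZ\in\R^{p\times N}:\bZ\mathbf1=0,\ \bZ\bZ^\top=N\bI_p\}.
\]
Each column has squared length $p$ \cite[Section~5]{SS}.

For a random vector $\bX$, let $[\bX]_n$ be the matrix whose columns are $n$ independent copies of $\bX$. With $\bJ:=\bI_N-\mathbf1\mathbf1^\top/N$, the matrix $[\bX]_N\bJ$ has columns $\bX_j-\bar\bX$. We call it the \emph{centered sample}.

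\subsection{Fuzzy vectors and carrying}

We use the notions of \cite{SS}. A fuzzy vector $\xi$ is given by its nested, nonempty, compact convex cuts $C_\alpha(\xi)$, $0\le\alpha\le1$. A \emph{selection} is a random vector $\bX$ with $\bX\in C_U(\xi)$ almost surely, where $U$ is uniform on $(0,1)$. It is \emph{realizing} if it has the prescribed moments, and $\xi$ is then a \emph{carrier}. If $\mathcal T$ is the convex hull of a sparsest realization and $\lambda$ is a nonincreasing radial profile, the cuts $\bmu+\lambda(\alpha)(\mathcal T-\bmu)$ define a \emph{simplicial} fuzzy vector. It is a carrier exactly when $\int_0^1\lambda^2\ge1$, and it is \emph{normalized} when equality holds.

\subsection{Convex order}

For integrable random vectors or matrices, $\bY\cx\bX$ means that $\E F(\bY)\le\E F(\bX)$ for every real-valued convex $F$. By Strassen's theorem \cite{Strassen}, this holds exactly when there is a coupling with $\bY=\E[\bX\mid\bY]$. The order is preserved by linear maps, and $\bY\cx\bX$ implies $[\bY]_n\cx[\bX]_n$. If $\bX$ is centered, then $t\bX\cx\bX$ for $0\le t\le1$.

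We call a real-valued convex function $F$ a \emph{cost} if $F\ge F(0)=0$. A cost satisfies $F(t\bA)\le tF(\bA)$ for $0\le t\le1$.

\subsection{Quoted results}

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:slicing} \emph{Log-concave laws.} There is a universal $L_0$ such that every isotropic log-concave density on $\R^k$ is at most $L_0^k$. This is the slicing theorem of Klartag and Lehec \cite{KL}. For $k=1$ the density is at most $1$, and each half-line starting at $0$ has probability at least $1/e$ \cite{LV}. Marginals of log-concave laws are log-concave.
\item\label{F:hyper} \emph{Hypercontractivity} \cite{Nelson}. Let $P_th(\bx):=\E h(t\bx+\sqrt{1-t^2}\,\bG)$ with $\bG\sim\gamma$. The operator $P_t$ multiplies Hermite polynomials of degree $k$ by $t^k$, and $P_{1/\sqrt5}$ is a contraction from $L^2(\gamma)$ to $L^6(\gamma)$.
\item\label{F:transport} \emph{Transportation} \cite{Talagrand}. If $\bG\sim\gamma$ and $\bG'$ has the law $\gamma$ conditioned on a set $\Omega$, they can be coupled so that $\E\norm{\bG-\bG'}^2\le2\log(1/\gamma(\Omega))$.
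\item\label{F:conc} \emph{Concentration} \cite[Theorem~5.17]{Meckes}. Let $p\ge3$, let $\bQ$ be uniform on either connected component of $\Orth(p)$, and let $f$ be $1$-Lipschitz for the Frobenius norm. Then $\Prob(|f(\bQ)-\E f(\bQ)|\ge t)\le2e^{-cpt^2}$.
\item\label{F:tikh} \emph{Sample matrices} \cite[Corollary~2]{Tikhomirov}. Let $\bV$ be isotropic in $\R^p$ with $\E\ip{\bu}{\bV}^6\le B$ for all unit $\bu$. With probability at least $1-1/p$, we have $\op{[\bV]_{2p}}^2\le C_B(p+\max_j\norm{\bV_j}^2)$, where $C_B$ depends only on $B$.
\end{enumerate}

\section{Gaussian correlation and approximation}\label{sec:gauss}

One parameter of the law governs all our constants.

\begin{definition}[Gaussian correlation]\label{def:kappa}
Let $\bX$ be centered in $\R^p$ with $\Cov\bX\preceq\bI_p$. Its \emph{Gaussian correlation} $\kappa(\bX)$ is the largest $\kappa\ge0$ for which $\bX$ can be coupled with $\bG\sim\gamma$ so that $\E\bX\bG^\top=\kappa\bI_p$.
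\end{definition}

The matrices $\E\bX\bG^\top$ arising from all couplings form a compact convex set $\mathcal C(\bX)$ containing $0$. Thus the maximum exists, and $\kappa(\bX)\le1$. For a square-integrable random vector $\bT$ in any dimension, put
\[
 w(\bT):=\sup\E\ip{\bT}{\bG},
\]
where the supremum runs over couplings with a standard Gaussian vector of that dimension. Since $\ip{\E\bX\bG^\top}{\bH}=\E\ip{\bH^\top\bX}{\bG}$,
\begin{equation}\label{eq:supportC}
 h_{\mathcal C(\bX)}(\bH)=w(\bH^\top\bX).
\end{equation}
For isotropic $\bX$ and $\bH\ne0$, the vector $\bH^\top\bX$ is not constant, so the right side is positive. Hence $\kappa(\bX)>0$ for every isotropic $\bX$.

\subsection{Lower bounds from small balls}

\begin{lemma}[Small balls and width]\label{lem:width}
Let $q\ge1$ and $a_1,\dots,a_\ell>0$. Suppose that $\bT$ is square-integrable and that
\[
 \Prob\bigl(\norm{\bT-\bx}\le a_k\sqrt k\bigr)\le e^{-4qk}
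 \qquad\text{for all $\bx$ and $1\le k\le\ell$}.
\]
Then $w(\bT)\ge\frac19\sqrt q\sum_ka_k$.
\end{lemma}

\begin{proof}
The functional $w$ is continuous in $L^2$. By approximation we may therefore assume that $\bT$ takes finitely many values, under the weaker hypothesis
\begin{equation}\label{eq:smallball}
 \Prob\bigl(\norm{\bT-\bx}\le a_k\sqrt k/2\bigr)\le e^{-3qk}.
\end{equation}
Let $\bG$ be standard Gaussian and independent of $\bT$. For $s\ge0$ put $\widehat\bT_s:=\E[\bT\mid s\bT+\bG]$ and $m(s):=\E\norm{\bT-\widehat\bT_s}^2$.

\smallskip\noindent\emph{Step 1: Width dominates the estimation error.}
For a real function $\varphi$ on the support of $\bT$, define
\[
 \Phi(s):=\E\max_{\bx}\Bigl\{\ip{\bx-\bT}{\bG}-\varphi(\bx)+\varphi(\bT)-\tfrac s2\norm{\bx-\bT}^2\Bigr\},
\]
with $\bx$ ranging over that support. Kantorovich duality gives $w(\bT)=\inf_\varphi\Phi(0)$. The choice $\bx=\bT$ shows that $\Phi\ge0$.

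The maximizer $\bx_s$, with a fixed rule for ties, also maximizes $\ip{\bx}{s\bT+\bG}-s\norm{\bx}^2/2-\varphi(\bx)$. It is thus a function of $s\bT+\bG$, so $\E\norm{\bx_s-\bT}^2\ge m(s)$. The maximum is piecewise linear in $s$ with slope $-\norm{\bx_s-\bT}^2/2$. Integrating the slope gives
\begin{equation}\label{eq:area}
 w(\bT)\ge\frac12\int_0^\infty m(s)\dd s.
\end{equation}

\smallskip\noindent\emph{Step 2: The error is large at every scale.}
Let $I(s)$ be the mutual information of $\bT$ and $s\bT+\bG$. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $I'(s)=s\,m(s)$. Since $m$ is nonincreasing, $I(s)\ge s^2m(s)/2$. It follows that $(\sqrt I)'\le\sqrt{m/2}$, and so
\[
 m\ge\sqrt{2m}\,(\sqrt I)'.
\]
The function $I$ increases continuously from $0$ to the entropy of $\bT$, which is at least $3q\ell$ by \eqref{eq:smallball}. Choose $0=s_0<\dots<s_\ell$ with $I(s_k)=qk$.

Fix $s\le s_k$, and let $\pi$ be the probability that $\norm{\bT-\widehat\bT_s}\le a_k\sqrt k/2$. If $\bT$ and the observation were independent, this event would have probability at most $e^{-3qk}$. Data processing for relative entropy therefore gives $qk\ge3qk\pi-\log2$. Hence $\pi\le3/5$ and $m(s)\ge a_k^2k/10$. Consequently
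\[
 \int_{s_{k-1}}^{s_k}m(s)\dd s\ge a_k\sqrt{k/5}\,\sqrt q\,\bigl(\sqrt k-\sqrt{k-1}\bigr)\ge\frac{a_k\sqrt q}{2\sqrt5}.
\]
Summing over $k$ and using \eqref{eq:area} proves the lemma.
\end{proof}

\begin{proposition}[Laws with large Gaussian correlation]\label{prop:kappa}
Let $\bX$ be centered in $\R^p$ with $\Cov\bX\preceq\bI_p$.
\begin{enumerate}[label=(\roman*)]
\item If, for every $k$, each $k$-dimensional orthogonal projection of $\bX$ has a density bounded by $L^k$, then $\kappa(\bX)\ge c/L$.
\item If $\bX$ is isotropic and log-concave, then $\kappa(\bX)\ge c$.
\item If $\bX$ is isotropic and $\E e^{\ip{\bu}{\bX}}\le e^{\sigma^2\norm{\bu}^2/2}$ for all $\bu$, then $\kappa(\bX)\ge c/\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
A ball of radius $t\sqrt k$ in $\R^k$ has volume at most $(\sqrt{2\pi e}\,t)^k$. Put $t:=(e^4\sqrt{2\pi e}\,L)^{-1}$. Under (i), every $k$-dimensional projection of $\bX$ gives such a ball probability at most $e^{-4k}$.

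Let $\bH$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_\ell$. The inequality $\norm{\bH^\top\bX-\bx}\le t\sigma_k\sqrt k$ confines the projection of $\bX$ onto the first $k$ left singular vectors to a ball of radius $t\sqrt k$. Lemma~\ref{lem:width} with $q=1$ and \eqref{eq:supportC} give
\[
 h_{\mathcal C(\bX)}(\bH)\ge\tfrac t9\nuc{\bH}\ge\tfrac t9\tr\bH.
\]
Since $\bH$ is arbitrary, $\frac t9\bI_p\in\mathcal C(\bX)$. This proves (i), and (ii) follows from \ref{F:slicing}.

Under (iii), the subgaussian comparison theorem in van Handel's form \cite{vH} states that $\bX\cx C\sigma\bG$. In Strassen's coupling $\bX=C\sigma\,\E[\bG\mid\bX]$, so $\E\bX\bG^\top=\bI_p/(C\sigma)$.
\end{proof}

\subsection{Approximation in operator norm}

We next convert a fixed correlation into an arbitrarily good approximation.

\begin{proposition}[Dominated approximation]\label{prop:approx}
Let $\bX$ be centered in $\R^p$ with $\Cov\bX\preceq\bI_p$ and $\kappa:=\kappa(\bX)>0$. For every $0<\eta\le1/2$ there is a pair $(\bG,\bY)$ with $\bG\sim\gamma$ such that
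\[
 \bY\cx\frac{10}{\kappa^2\eta^2}\,\bX,
 \qquad
 \E\op{[\bG-\bY]_N}\le C\eta\sqrt p.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Linearization.}
Take a coupling with $\E\bX\bG^\top=\kappa\bI_p$, and write
\[
 \E[\bX\mid\bG]=\kappa\bG+h(\bG).
\]
For every unit $\bu$, the function $\ip{\bu}{h}$ has norm at most $1$ in $L^2(\gamma)$ and contains only Hermite polynomials of degree at least two. Put $t:=\kappa\eta^2/5$ and
\[
 V(\bx):=\frac{P_th(\bx)}{\kappa t},\qquad f(\bx):=\bx+V(\bx).
\]
Then $\kappa tf$ is the image of $\kappa\bx+h(\bx)$ under $P_t$. Two applications of Jensen's inequality give $f(\bG)\cx\bX/(\kappa t)$. By \ref{F:hyper},
\begin{equation}\label{eq:sixth}
 \norm{\ip{\bu}{V}}_{L^6(\gamma)}
 \le\frac{\norm{P_{\sqrt5t}\ip{\bu}{h}}_{L^2(\gamma)}}{\kappa t}
 \le\frac{5t}{\kappa}=\eta^2.
\end{equation}

\smallskip\noindent\emph{Step 2: Removing long errors.}
By \eqref{eq:sixth}, $\E\norm{V(\bG)}^2\le\eta^4p$. Hence $\Omega:=\{\norm{V}\le\eta\sqrt p\}$ has measure $\gamma(\Omega)\ge1-\eta^2\ge3/4$. Let $\bG'$ have the law $\gamma$ conditioned on $\Omega$. By \ref{F:transport} we can couple it with $\bG$ so that $\E\norm{\bG-\bG'}^2\le4\eta^2$. Define
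\[
 \bv:=\E f(\bG'),\qquad\bY:=f(\bG')-\bv.
\]
Since $f(\bG)$ is centered, $\int_{\Omega^c}f\dd\gamma=-\gamma(\Omega)\bv$. The Cauchy--Schwarz inequality, applied in each direction, gives $\norm{\bv}\le(1+\eta^2)\eta/\gamma(\Omega)\le2\eta$. For convex $F$, Jensen's inequality on $\Omega^c$ and convexity give
\[
 \E F(f(\bG))\ge\E F\Bigl(\gamma(\Omega)f(\bG')+\int_{\Omega^c}f\dd\gamma\Bigr)=\E F(\gamma(\Omega)\bY).
\]
Thus $\bY\cx2\bX/(\kappa t)$, which is the first claim.

\smallskip\noindent\emph{Step 3: The operator norm.}
We have $\bG-\bY=(\bG-\bG')+\bv-V(\bG')$. The first two terms each contribute at most $2\eta\sqrt N$ to the expected norm of the sample matrix, even in the Frobenius norm.

The vector $\bV:=V(\bG')/\eta$ satisfies $\norm{\bV}\le\sqrt p$, and $\E\ip{\bu}{\bV}^6\le1$ for unit $\bu$. Multiply it by an independent random sign and add an independent centered Gaussian vector with covariance $\bI_p-\E\bV\bV^\top$. The result $\bV'$ is isotropic, has sixth moments bounded by a universal constant, and satisfies $\E\max_{j\le2p}\norm{\bV_j'}\le C\sqrt p$. We apply \ref{F:tikh}, and on its exceptional event we use the Cauchy--Schwarz inequality with $\E\norm{[\bV']_{2p}}^2=2p^2$. This gives $\E\op{[\bV']_{2p}}\le C\sqrt p$. By Jensen's inequality the same bound holds for $[\bV]_N$.
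\end{proof}

\section{From approximate to exact orthogonality}\label{sec:exact}

In this section $\bGamma$ is a $p\times p$ matrix of independent standard Gaussian entries. The normal space to $\Orth(p)$ at $\bQ$ consists of the matrices $\bW$ for which $\bW\bQ^\top$ is symmetric. We first show that a random normal space avoids sets of small Gaussian width in the unit sphere of the nuclear norm.

\begin{proposition}[Normal spaces avoid narrow sets]\label{prop:escape}
There are universal $\delta\in(0,1)$ and $p_0$ with the following property for $p\ge p_0$. Let $\mathcal W$ be a nonempty compact set of $p\times p$ matrices with $\nuc{\bW}=1$, and suppose that
\[
 \E\max_{\bW\in\mathcal W}\ip{\bGamma}{\bW}\le4\delta\sqrt p.
\]
If $\bQ$ is Haar-uniform on $\Orth(p)$, then with probability at least $1/2$ there is no $\bW\in\mathcal W$ for which $\bW\bQ^\top$ is symmetric.
\end{proposition}

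\begin{proof}
Suppose that such a $\bW$ exists on an event of probability greater than $1/2$. By compactness we can choose it as a Borel function $\bW(\bQ)$. We show that its law is too spread out to live on $\mathcal W$.

\smallskip\noindent\emph{Step 1: Fixing the singular values.}
Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $\bW(\bQ)$. If $\sigma_k\ge1/(2p)$, let $a_k$ be the largest integer power of $2$ not exceeding $\sigma_k$. Otherwise put $a_k:=0$. Then
\begin{equation}\label{eq:mass}
 \sum_ka_k\ge\tfrac14.
\end{equation}
The sequence $(a_k)$ is nonincreasing, and its nonzero terms are powers of $2$ in $(1/(4p),1]$. There are at most $e^{C\log^2p}$ such sequences. Hence one of them occurs on an event $\Omega$ with $\Prob(\Omega)\ge e^{-C\log^2p}$. We fix this sequence, and let $\bT$ have the conditional law of $\bW(\bQ)$ given $\Omega$.

\smallskip\noindent\emph{Step 2: Small balls.}
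Fix $k$ with $a_k>0$ and a matrix $\bA$. Let $\mathcal P$ be the nearest-point map, in the Frobenius norm, onto the operator-norm ball of radius $a_k$. It truncates singular values at $a_k$. It is $1$-Lipschitz, and it commutes with transposition and with multiplication by orthogonal matrices. Put $\bB:=\mathcal P(\bA)/a_k$.

Suppose that $\bQ\in\Omega$ and $\norm{\bW(\bQ)-\bA}\le a_k\sqrt k/10$. The matrix $\bB':=\mathcal P(\bW(\bQ))/a_k$ satisfies $\norm{\bB'}\ge\sqrt k$ and $\norm{\bB'-\bB}\le\sqrt k/10$, and $\bB'\bQ^\top$ is symmetric. Therefore
\begin{equation}\label{eq:nearsym}
 \norm{\bB}\ge\tfrac9{10}\sqrt k,\qquad
 f(\bQ):=\norm{\bB\bQ^\top-\bQ\bB^\top}\le\tfrac15\sqrt k\le\tfrac14\norm{\bB}.
\end{equation}
The first inequality does not involve $\bQ$, so we may assume that it holds.

Since $\op{\bB}\le1$, the function $f$ is $2$-Lipschitz. On either component of $\Orth(p)$, the entries of $\bQ$ are uncorrelated with mean zero and variance $1/p$. Hence
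\[
 \E f(\bQ)^2=2(1-1/p)\norm{\bB}^2.
\]
By \ref{F:conc} the variance of $f$ is at most $C/p$, so $\E f(\bQ)\ge\norm{\bB}$ once $p$ exceeds a universal constant. By \ref{F:conc} again, \eqref{eq:nearsym} has probability at most $2e^{-cpk}$. Dividing by $\Prob(\Omega)$, we obtain for large $p$
\[
 \Prob\bigl(\norm{\bT-\bA}\le a_k\sqrt k/10\bigr)\le2e^{C\log^2p-cpk}\le e^{-4qk},
 \qquad q:=cp/8\ge1.
\]

\smallskip\noindent\emph{Step 3: Comparison of widths.}
Lemma~\ref{lem:width} and \eqref{eq:mass} give $w(\bT)\ge c_0\sqrt p$ with a universal $c_0\in(0,1)$. On the other hand $\bT\in\mathcal W$, so $w(\bT)\le4\delta\sqrt p$. This is a contradiction for $\delta:=c_0/5$.
\end{proof}

\begin{theorem}[Exact correction]\label{thm:exact}
There are universal constants $\varepsilon_0>0$ and $C_1$ with the following property for all $p\ge1$. Let $\bY$ be a random $p\times p$ matrix, defined jointly with $\bGamma$, such that
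\[
 \E\op{\bGamma-\bY}\le\varepsilon_0\sqrt p.
\]
Then for every cost $F$ on $\R^{p\times p}$ there is an $\bR\in\Orth(p)$ with
\[
 F\bigl(\sqrt p\,\bR/C_1\bigr)\le\E F(\bY).
\]
\end{theorem}

\begin{proof}
Take $\delta$ and $p_0$ from Proposition~\ref{prop:escape}, and enlarge $p_0$ so that $p_0\ge\max\{6,\delta^{-2}\}$. Put
\[
 \tau:=\frac\delta{81},\qquad
 \varepsilon_0:=\min\Bigl\{\frac{\delta\tau}{64},\frac1{10p_0}\Bigr\},\qquad
 C_1:=\max\{64,8p_0\}.
\]
We may assume that $m:=\E F(\bY)$ is finite. In Steps 1 to 3 we let $p\ge p_0$.

\smallskip\noindent\emph{Step 1: A nearly orthogonal matrix of low cost.}
In the polar decomposition $\bGamma=\bQ\bS$, the factor $\bQ$ is Haar-uniform and independent of $\bS$, and $\E\bS=b\bI_p$ for a scalar $b$. We have $\E\tr\bS^2=p^2$ and $\E\tr\bS^4=p^2(2p+1)$. H\"older's inequality then gives $\sqrt p/2\le b\le\sqrt p$. Define
\[
 \bM:=\E[\bY\mid\bQ]/b,\qquad
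 \mathcal K:=\{\bA:F(b\bA)\le16m,\ \op{\bA}\le8\}.
\]
The set $\mathcal K$ is compact and convex and contains $0$. Since $\bQ=\E[\bGamma\mid\bQ]/b$, Jensen's inequality gives $\E\op{\bM-\bQ}\le2\varepsilon_0$ and $\E F(b\bM)\le m$. By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:start}
 \bM\in\mathcal K,\qquad\op{\bM-\bQ}\le32\varepsilon_0\le\delta\tau/2.
\end{equation}

\smallskip\noindent\emph{Step 2: Every small defect can be cancelled to first order.}
Let
\[
 \mathcal W:=\{\bW:\nuc{\bW}=1,\ h_{\mathcal K}(\bW)\le\delta\}.
\]
Each of the three events
\[
 \op{\bGamma}\le3\sqrt p,\qquad\op{\bGamma-\bY}\le16\varepsilon_0\sqrt p,\qquad F(\bY)\le16m
\]
has probability at least $15/16$. On their intersection $\bY/b\in\mathcal K$, so every $\bW\in\mathcal W$ satisfies
\[
 \ip{\bGamma}{\bW}\le b\,h_{\mathcal K}(\bW)+\op{\bGamma-\bY}\le2\delta\sqrt p.
\]
If $\mathcal W$ is nonempty, the maximum over $\mathcal W$ is a $1$-Lipschitz function of $\bGamma$. Its variance is at most $1$, so its mean exceeds its median by at most $1$. The mean is thus at most $2\delta\sqrt p+1\le4\delta\sqrt p$, and Proposition~\ref{prop:escape} applies.

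We can therefore fix an outcome $(\bQ,\bM)$ that satisfies \eqref{eq:start} and for which $\bH\bQ\notin\mathcal W$ for all symmetric $\bH$. By homogeneity,
\begin{equation}\label{eq:dual}
 h_{\mathcal K}(\bH\bQ)\ge\delta\nuc{\bH}\qquad\text{for all symmetric }\bH.
\end{equation}
Let $\mathcal L(\bDelta):=\bDelta\bQ^\top+\bQ\bDelta^\top$. Since $\ip{\mathcal L(\bDelta)}{\bH}=2\ip{\bDelta}{\bH\bQ}$, inequality \eqref{eq:dual} compares two support functions. It says that
\begin{equation}\label{eq:onto}
 \mathcal L(\mathcal K)\supseteq\{\bA=\bA^\top:\op{\bA}\le2\delta\}.
\end{equation}

\smallskip\noindent\emph{Step 3: The exact equation.}
Put $\bD:=\bM-\bQ$. The matrix $\bM+\bDelta$ is orthogonal exactly when
\[
 \mathcal L(\bDelta)=\Psi(\bDelta):=-\mathcal L(\bD)-(\bD+\bDelta)(\bD+\bDelta)^\top.
\]
For $\bDelta\in\tau\mathcal K$, the symmetric matrix $\Psi(\bDelta)$ has operator norm at most $\delta\tau+(9\tau)^2=2\delta\tau$. By \eqref{eq:onto}, the set
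\[
 \{\bDelta'\in\tau\mathcal K:\mathcal L(\bDelta')=\Psi(\bDelta)\}
\]
is nonempty. It is also convex, and this correspondence on $\tau\mathcal K$ has a closed graph. Kakutani's theorem gives a fixed point $\bDelta$. Then $\bR:=\bM+\bDelta$ is orthogonal and belongs to $(1+\tau)\mathcal K\subseteq2\mathcal K$. Hence $F(b\bR/2)\le16m$, and so $F(\sqrt p\,\bR/64)\le m$.

\smallskip\noindent\emph{Step 4: Small dimensions.}
For $p<p_0$ we have $\E\norm{\bGamma-\bY}\le1/10$. Hence $\E\ip{\bW}{\bY}_+\ge\norm{\bW}/4$ for every matrix $\bW$. Let $\norm{\bA}\le1/8$, and let $\bW$ be a subgradient of $F$ at $\bA$. Since $F$ is a cost,
\[
 F(\bA)\le\ip{\bW}{\bA}\le\norm{\bW}/8,\qquad
 F(\bY)\ge\ip{\bW}{\bY}_+-\norm{\bW}/8.
\]
Taking expectations gives $F(\bA)\le m$. This applies to $\bA=\sqrt p\,\bI_p/C_1$.
\end{proof}

\section{Domination of sparsest realizations}\label{sec:domination}

\subsection{The comparison theorems}

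\begin{theorem}[Domination by a sample]\label{thm:main}
Let $\bX$ be centered in $\R^p$ with $\Cov\bX\preceq\bI_p$ and $\kappa(\bX)>0$. Put $\Lambda:=C\kappa(\bX)^{-2}$, with a suitable universal constant $C$.
\begin{enumerate}[label=(\roman*)]
\item There is a random matrix $\bZ$ with values in $\mathcal Z$ such that $\bZ\cx\Lambda[\bX]_N\bJ$.
\item If $\bX$ and $-\bX$ have the same law, there is also a random orthogonal matrix $\bR$ such that $\sqrt p\,\bR\cx\Lambda[\bX]_p$.
\end{enumerate}
\end{theorem}

For isotropic $\bX$, the columns of $\pm\sqrt p\,\bR$ in (ii) are $2p$ equally weighted points that match all moments up to order three, whenever these exist. They form Stroud's cubature formula of degree three.

\begin{proof}
\emph{Step 1: One cost.}
Apply Proposition~\ref{prop:approx} with a universal $\eta$ so small that $\E\op{[\bG-\bY]_N}\le\varepsilon_0\sqrt p$. Put $\Lambda:=10\sqrt2\,C_1/(\eta\kappa(\bX))^2$, so that $\sqrt2\,C_1\bY\cx\Lambda\bX$.

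Let $\bB$ be a $p\times N$ matrix with $\bB\bB^\top=\bI_p$ and $\bB^\top\bB=\bJ$. Then $[\bG]_N\bB^\top$ is a standard Gaussian square matrix, and $[\bY]_N\bB^\top$ satisfies the hypothesis of Theorem~\ref{thm:exact}. Given a cost $F$ on $\R^{p\times N}$, apply that theorem to the cost $\bA\mapsto F(\sqrt2\,C_1\bA\bB)$. Since $N\le2p$, we obtain an orthogonal $\bR$ with
\[
 F\bigl(\sqrt N\bR\bB\bigr)\le F\bigl(\sqrt{2p}\,\bR\bB\bigr)
 \le\E F\bigl(\sqrt2\,C_1[\bY]_N\bJ\bigr)\le m(F),
\]
where $m(F):=\E F(\Lambda[\bX]_N\bJ)$. The matrix $\sqrt N\bR\bB$ belongs to $\mathcal Z$.

\smallskip\noindent\emph{Step 2: All costs at once.}
Let $F_1,\dots,F_r$ be costs with $m(F_i)<\infty$. Step 1 applies to each of their convex combinations. By the minimax theorem there is a probability measure $\nu$ on $\mathcal Z$ with $\int F_i\dd\nu\le m(F_i)$ for all $i$. These conditions are weakly closed, and the probability measures on $\mathcal Z$ form a weakly compact set. Hence one measure $\nu$ works for all costs.

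\smallskip\noindent\emph{Step 3: All convex functions.}
Draw $\bZ$ from $\nu$ and permute its columns uniformly at random. The inequalities persist, because the columns of the centered sample are exchangeable. The columns of $\E\bZ$ are now equal and sum to zero, so $\E\bZ=0$. Every convex function is the sum of an affine function and a cost, and both $\bZ$ and the centered sample have mean zero. This proves (i).

For (ii), apply Theorem~\ref{thm:exact} directly to $[\bG]_p$ and $[\bY]_p$, repeat Step 2 on $\Orth(p)$, and multiply by an independent random sign in place of the permutation.
\end{proof}

For log-concave laws the constant is universal, and the choice can be made canonical.

\begin{theorem}[Affine-consistent orientation]\label{thm:logconcave}
There is a universal constant $C$ and a rule that assigns to every log-concave law on $\R^d$, $d\ge1$, with mean $\bmu$ and covariance of rank $p\ge1$, the law of a random sparsest realization $(\bzeta_1,\dots,\bzeta_{p+1})$ of its moments, with the following properties.
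\begin{enumerate}[label=(\roman*)]
\item If $\bX_1,\dots,\bX_{p+1}$ are independent draws from the law, then
\begin{equation}\label{eq:main}
 (\bzeta_j-\bmu)_{j\le p+1}\cx C\,(\bX_j-\bar\bX)_{j\le p+1}.
\end{equation}
\item The rule commutes with every injective affine map $\R^d\to\R^{d'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in Mahalanobis coordinates. By Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:kappa}(ii), the set of laws $\nu$ on $\mathcal Z$ that satisfy \eqref{eq:main} is nonempty for a universal $C$. It is convex and weakly compact. The energy
\[
 \iint e^{-\norm{\bZ-\bZ'}^2}\dd\nu(\bZ)\dd\nu(\bZ')
\]
is weakly continuous. It is strictly convex, because the Gaussian kernel has a positive Fourier transform. We assign its unique minimizer on that set.

An injective affine map induces a linear isometry between the Mahalanobis coordinates of a law and those of its image. This isometry preserves both \eqref{eq:main} and the energy, so it maps one minimizer to the other.
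\end{proof}

By Strassen's theorem, \eqref{eq:main} can be written as an identity. On a suitable probability space,
\[
 \bzeta_j=\bmu+C\,\E\bigl[\bX_j-\bar\bX\bigm|\bzeta_1,\dots,\bzeta_{p+1}\bigr]\qquad\text{for all }j.
\]
The points on the left have exactly the prescribed moments in every outcome. For a spherically symmetric law, part (ii) forces the orientation to be Haar-uniform, which recovers the randomization considered in \cite[Section~5]{SS}.

\subsection{Role of the assumptions}

\paragraph{The orientation must depend on the law}
Let $\bX$ be uniform on $[-\sqrt3,\sqrt3]^p$. All entries of the centered sample are bounded by $2\sqrt3$. A vertex of a Haar-rotated simplex is uniform on the sphere of radius $\sqrt p$, and its largest coordinate is typically of order $\sqrt{\log p}$. Haar randomization therefore needs a factor of this order in \eqref{eq:main}.

\paragraph{The constant cannot tend to one}
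Every $\bZ\in\mathcal Z$ has $\nuc{\bZ}=p\sqrt N$. For Gaussian $\bX$, the quarter-circle law gives $\E\nuc{[\bX]_N\bJ}\sim\frac8{3\pi}p^{3/2}$. The best constant for this law is thus at least $3\pi/8-o(1)$ as $p\to\infty$.

\paragraph{Finite variance alone gives no universal constant}
Let $p=1$, and let $X$ be centered with values $-\varepsilon$ and $1/\varepsilon$. It has variance $1$, and $\E|X|\le2\varepsilon$. The only sparsest realization is $\{-1,1\}$. Testing with the absolute value of one point shows that the constant must be at least $1/(2\varepsilon)$.

\section{Simplicial carriers inside convex carriers}\label{sec:carriers}

We now pass from convex functions to convex sets. The set need not contain the whole support.

\begin{theorem}[Dimension-free containment]\label{thm:inside}
Let $\bX$ be log-concave with mean $\bmu$ and covariance of rank $p\ge1$. Let $0\le\alpha<1/e$, and let $K$ be a closed convex set with $\Prob(\bX\in K)\ge1-\alpha$. Then
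\[
 \bmu+\frac{C}{1/e-\alpha}\,(K-\bmu)
\]
contains a sparsest realization of the moments of $\bX$, where $C$ is universal. For $\alpha=1/e$, no dilation suffices in general.
\end{theorem}

\begin{proof}
Intersect $K$ with the state space and pass to Mahalanobis coordinates. Put $r:=1/e-\alpha$. For unit $\bu$ we have $\Prob(\ip{\bu}{\bX}>h_K(\bu))\le\alpha$, so \ref{F:slicing} gives $h_K(\bu)\ge r$. Thus $K$ contains the ball of radius $r$ about the origin. Its gauge $g(\bx):=\inf\{t>0:\bx\in tK\}$ is sublinear and satisfies $g(\bx)\le\norm{\bx}/r$.

Let $\bX'$ have the law of $\bX$ conditioned on $K$. Then $\E\bX'\bX'^\top\preceq2\bI_p$. The centered vector $\bX'':=(\bX'-\E\bX')/\sqrt2$ has covariance at most $\bI_p$, and its $k$-dimensional marginal densities are at most $(3L_0)^k$. Proposition~\ref{prop:kappa}(i) gives $\kappa(\bX'')\ge c$.

Apply Theorem~\ref{thm:main}(i) to $\bX''$, and test with the largest gauge of a column. Some $\bZ\in\mathcal Z$, with columns $\bzeta_j$, satisfies
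\[
 \max_jg(\bzeta_j)\le C\,\E\max_jg(\bX_j'-\bar\bX')\le C\bigl(1+\E\norm{\bar\bX'}/r\bigr).
\]
Since $\E\norm{\bar\bX'}^2=\norm{\E\bX'}^2+N^{-1}\tr\Cov\bX'\le4$, the right side is at most $3C/r$.

For the last statement, let $X+1$ be standard exponential and let $K=[-1,0]$. Then $\Prob(X\in K)=1-1/e$, but no dilate of $K$ about $0$ contains the point $1$.
\end{proof}

\begin{corollary}[Simplicial carriers are universal]\label{cor:fuzzy}
Let $\xi$ carry $(\bmu,\bSigma)$, with $\bSigma\ne0$, through a log-concave realizing selection, and suppose that $\bmu\in C_1(\xi)$. Then there is a normalized simplicial carrier $\xi'$ of $(\bmu,\bSigma)$ such that
\[
 C_\alpha(\xi')\subseteq\bmu+C\bigl(C_\alpha(\xi)-\bmu\bigr)\qquad\text{for all }0\le\alpha\le1,
\]
where $C$ is universal.
\end{corollary}

\begin{proof}
The selection lies in $C_{1/4}(\xi)$ whenever $U\ge1/4$. Since $1/4<1/e$, Theorem~\ref{thm:inside} places the convex hull $\mathcal T$ of a sparsest realization in a universal dilate of this cut. Take $\lambda:=2$ on $[0,1/4]$ and $\lambda:=0$ on $(1/4,1]$, so that $\int_0^1\lambda^2=1$. For $\alpha\le1/4$ the inclusion follows from nestedness, after doubling the constant. For $\alpha>1/4$ the cut of $\xi'$ is $\{\bmu\}$.
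\end{proof}

The Mahalanobis carriers of \cite{SS} do not have this property. The crisp cube $[-\sqrt3,\sqrt3]^p$ satisfies the hypotheses. Every Mahalanobis carrier of its moments has a support of radius at least $\sqrt p$, and so it requires a dilation of at least $\sqrt{p/3}$.

It is natural to hope that no dilation is needed when $\bX$ is uniform on $K$. This fails in every large dimension.

\begin{example}[A convex body without an interior sparsest realization]\label{ex:dilation}
Choose $\beta>0$ so that the density proportional to $e^{-\beta y^2}$ on $[-1,1]$ has second moment $1/4$. Integration by parts shows that $\beta<2$. Put $a:=3+4/\beta$ and $b:=\beta a/(2-\beta)$. For large $n$ and $p=n+1$, consider the convex body
\[
 K:=\Bigl\{(t,\by)\in\R\times\R^n:|t|\le\sqrt3,\ \norm{\by}\le\tfrac{\sqrt n}2\bigl(1+\tfrac{at}n\bigr),\ \norm{\by}_\infty\le1-\tfrac{bt}n\Bigr\},
\]
and let $(T,\bY)$ be uniform on $K$.

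\smallskip\noindent\emph{Step 1: Volumes.}
Let $v_n(x)$ be the volume of $\{\by\in[-1,1]^n:\norm{\by}^2\le n/4+x\}$. The asymptotics of Bahadur and Rao \cite{BR} for sums of the independent variables $y_i^2$ give $v_n(x)/v_n(0)\to e^{\beta x}$, locally uniformly in $x$. Each $v_n$ is log-concave, so the convergence is dominated on the negative half-line. The mean of $n/4+x-\norm{\by}^2$ over this set is $\int_{-\infty}^xv_n/v_n(x)$, which therefore tends to $1/\beta$, again locally uniformly.

\smallskip\noindent\emph{Step 2: Moments.}
The section of $K$ at height $t$ is $1-bt/n$ times such a set, with $x=(a+b)t/2+o(1)$. Its volume divided by $v_n(0)$ tends to $e^{-bt+\beta(a+b)t/2}=1$. Hence $T$ is asymptotically uniform, with mean $o(1)$ and variance $1+o(1)$, and
\[
 \E\norm{\bY}^2=n/4-1/\beta+o(1).
\]
By symmetry $\bY$ is centered, uncorrelated with $T$, and has a scalar covariance.

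\smallskip\noindent\emph{Step 3: The obstruction.}
The squared Mahalanobis radius of a point $(t,\by)\in K$ is at most
\[
 3+o(1)+\frac{n\norm{\by}^2}{\E\norm{\bY}^2}\le n+3+2at+4/\beta+o(1).
\]
For the points of a sparsest realization it equals $n+1$. If they lie in $K$, the choice of $a$ forces $t\ge-1/2$ for large $n$. But a law on $[-1/2,\sqrt3]$ with mean $o(1)$ has variance at most $\sqrt3/2+o(1)$. It cannot match the variance of $T$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The orientation that two moments leave undetermined is enough to accommodate the shape of a log-concave law, up to a universal factor. With the smallest possible number of equally weighted points, one can match the moments exactly and be dominated in convex order by a rescaled centered sample. The choice is affine-consistent once it is randomized. For fuzzy vectors with a log-concave realizing selection and full membership at the mean, the same argument places a normalized simplicial carrier inside a universal dilate.

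\paragraph{Scope and further research} The proof is existential. We have not optimized the constants, and we give no efficient procedure for sampling the orientation. The factor $\kappa^{-2}$ in Theorem~\ref{thm:main} is not claimed to be sharp. The comparison in convex order needs a constant bounded away from one, but for containment we know only that the factor must sometimes exceed one. We leave open whether a convex body always contains a sparsest realization of its own moments after a dilation by $1+o(1)$ as $p\to\infty$, and whether unequal weights remove the need for a dilation.

\end{document}
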